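# THE LIMITS OF NYSTRÖM PIVOT SELECTION IN KULLBACK–LEIBLER DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A column Nyström approximation with a diagonal correction is determined by its pivots. Define its loss as twice the Kullback–Leibler divergence, and let $L$ be the smallest loss attainable with $k$ pivots. Assuming the exponential time hypothesis, no polynomial-time algorithm with $O(k)$ pivots can guarantee loss $\mathrm{poly}(k,L)\exp(L^{1/2-\varepsilon})$ for any $\varepsilon>0$. This remains true if the algorithm may return any Vecchia approximation with $O(k)$ nonzeros per column. The exponent $1/2$ is sharp: a randomized polynomial-time algorithm with $4k$ pivots attains loss $O(k^2(L+1)^2)\exp(\sqrt{L/2})$ on every positive definite matrix. We also show that a recently stated guarantee for greedy pivot selection is false and that, unless P = NP, no polynomial-time algorithm satisfies it.

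**Key words.** Nyström approximation, Vecchia approximation, pivot selection, maximum volume, hardness of approximation

**AMS subject classifications.** 65F55, 68Q17, 68W25

## 1. Motivation.

Suppose $k$ well-chosen pivots make the residual of a positive definite matrix nearly diagonal. How good a pivot set can be found in polynomial time?

Kaminetz [10] shows that a column Nyström approximation, combined with a Vecchia approximation of its residual, is itself a Vecchia approximation. Such approximations minimize the Kullback–Leibler (KL) divergence for their sparsity pattern, so it is natural to choose the pivots by the same criterion. Write $f(R)$ for the loss of the pivot set $R$ with a diagonal residual, and let $L=\min_{|R|\le k}f(R)$. According to [10, Theorem 4.3], the first $t$ greedy pivots satisfy

$$f(I_t)\le L+e^{-t/k}\,[f(\emptyset)-L].\tag{1.1}$$

This would make pivot selection an easy problem. We find that (1.1) is false and that the best efficient guarantee has a very different form.

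The paper makes three contributions.

1. It proves lower bounds for all polynomial-time algorithms that use $O(k)$ pivots, or more generally $O(k)$ nonzeros per column. Unless P = NP, none of them secures a fixed fraction of the available improvement $f(\emptyset)-L$. Under the exponential time hypothesis (ETH), they can be left with loss $n^{1-\varepsilon}$ on $n\times n$ matrices with $k,L\le(\log n)^{2+\varepsilon}$. This second bound also holds for Matérn kernel matrices with half-integer smoothness $\nu\ge3/2$, in growing dimension.
2. It gives a randomized polynomial-time algorithm with $4k$ pivots whose loss is $n^{o(1)}$ whenever $k=n^{o(1)}$ and $L=o(\log^2n)$. Under randomized ETH, the problem therefore has a threshold at $L=(\log n)^{2+o(1)}$.
3. It identifies what the greedy algorithm of [10] optimizes when its scores are computed exactly. That algorithm is near-optimal when $L\le1/24$, but it can fail completely when $L\le2\log n$.

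Section 2 reviews the objective and the greedy methods. Section 3 proves the lower bounds, and section 4 transfers them to Matérn kernels. Section 5 presents the algorithm. Section 6 discusses what remains open.

### 1.1. Notation.

Throughout, $\boldsymbol K\in\mathbb R^{n\times n}$ is positive definite and logarithms are natural. As in [10], the column Nyström approximation is $\boldsymbol K\langle R\rangle=\boldsymbol K_{:,R}(\boldsymbol K_{R,R})^{-1}\boldsymbol K_{R,:}$, and its residual is $\boldsymbol K/R=\boldsymbol K-\boldsymbol K\langle R\rangle$. We identify indices with the coordinates of a $\mathcal N(\boldsymbol 0,\boldsymbol K)$ vector and write $\operatorname{Var}(j\mid R)=(\boldsymbol K/R)_{j,j}$.

Put $h_j=(\boldsymbol K^{-1})_{j,j}$, so that $1/h_j$ is the variance of $j$ given all other indices. The *score* of $j$ is

$$\sigma_j(R)=h_j\operatorname{Var}(j\mid R).$$

It is zero for $j\in R$. It can only decrease when $R$ grows, or when an index outside $R\cup\{j\}$ is deleted from the matrix.

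Algorithms receive rational input, and running time is measured against its bit length. ETH states that 3SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [8]. Our lower bounds extend to randomized algorithms under the randomized form of each hypothesis.

## 2. Methods for pivot selection.

This section defines the objective, summarizes earlier work, and examines two greedy rules.

### 2.1. The objective.

A generalized Vecchia approximation $\hat{\boldsymbol K}$ orders the indices and conditions each index $j$ on a set $T_j$ of later ones. Its *loss* is

$$2D_{\rm KL}\big(\mathcal N(\boldsymbol 0,\boldsymbol K)\,\|\,\mathcal N(\boldsymbol 0,\hat{\boldsymbol K})\big)=\sum_{j=1}^n\log\operatorname{Var}(j\mid T_j)-\log\det\boldsymbol K,\tag{2.1}$$

and no inverse Cholesky factor with the same pattern does better [15]. We call $\max_j|T_j|$ its *width*. By [10, Theorem 3.1], a column Nyström plus Vecchia approximation with $r$ pivots and $r'$ neighbors has width at most $r+r'$.

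For $\hat{\boldsymbol K}=\boldsymbol K\langle R\rangle+\operatorname{diag}(\boldsymbol K/R)$, the loss is

$$f(R)=\sum_{j\notin R}\log\operatorname{Var}(j\mid R)-\log\det(\boldsymbol K/R)_{R^c,R^c}.\tag{2.2}$$

This is the objective of [10] up to a constant factor, which does not affect (1.1). We always write $L=\min_{|R|\le k}f(R)$, with $k\ge1$.

**LEMMA 2.1 (Pivoting and deleting).** *The objective $f$ is nonnegative. Both $f$ and the scores are invariant under positive diagonal rescaling of $\boldsymbol K$. Moreover, for $j\notin R$:*

1. $f(R)-f(R\cup\{j\})=\sum_{i\notin R\cup\{j\}}\log\dfrac{\operatorname{Var}(i\mid R)}{\operatorname{Var}(i\mid R\cup\{j\})}\ge0.$
2. *Deleting row and column $j$ lowers $f(R)$ by exactly $\log\sigma_j(R)$. Hence $1\le\sigma_j(R)\le e^{f(R)}$.*
3. *For the matrix $(\boldsymbol K/I)_{I^c,I^c}$, the objective and scores at $S$ equal $f(I\cup S)$ and $\sigma_j(I\cup S)$.*

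*Proof.* Nonnegativity is Hadamard's inequality, and invariance follows from the definitions. The determinant in (2.2) is a product of successive conditional variances, taken in any order. Taking $j$ first gives part 1, and taking it last gives part 2. Part 3 holds because conditioning can be done in stages. ∎

### 2.2. Earlier work.

Low-rank plus diagonal approximations are standard for Gaussian processes [16]. Liu and Willsky [12] consider exhaustive and greedy selection for the related model with a tree-structured residual. Kaminetz and Webber [11] develop the equivalence in [10] using the Kaporin condition number.

Other pivot objectives are better understood. Randomly pivoted Cholesky is near-optimal for the trace error [3], although that error is not supermodular in general [4], and log-volume is submodular [9]. Apart from the claim (1.1), we know of no earlier approximation guarantee or inapproximability bound for (2.2).

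Our proofs borrow three ideas. Lemma 3.1 is a quantitative form of the reduction from two-prover games to sparse linear systems [1, 5]. Section 5 uses locally maximal volume [6, 7]. It also adapts the strategy of guessing correct equations at random, which is known for minimum unsatisfiability [2].

### 2.3. Greedy selection.

There are two greedy rules in [10]. *Exact greedy*, the subject of (1.1), adds the pivot that most reduces $f$. *GKL* [10, Algorithm 4.2] adds the pivot with the largest score; we assume it uses the exact values $h_j$. Equation (4.9) of [10] equates the reduction in $f$ with $\log\sigma_j(R)$. By Lemma 2.1, that quantity is the effect of deleting $j$, which differs from the effect of pivoting on it.

Both examples below use the $d\times d$ block $\boldsymbol E_d=(\mathbf I+M\boldsymbol 1\boldsymbol 1^*)^{-1}$ with $M>0$. Conditioning on one of its indices leaves $\boldsymbol E_{d-1}$, and its loss without pivots is at most $\log(1+dM)$.

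*Example 2.2 (Inequality (1.1) fails).* Take the direct sum of $\boldsymbol E_3$ and $t$ copies of $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. Correlations in $\boldsymbol E_3$ have magnitude below $1/2$, so a first pivot there gains less than $2\log(4/3)$. A pivot in an untouched pair gains $\log2$, which is more. Exact greedy therefore spends $t$ steps on the pairs and leaves the loss $\Lambda$ of $\boldsymbol E_3$. Two pivots in $\boldsymbol E_3$ would leave only $t\log2$. For $k=2$, (1.1) would give $\Lambda\le t\log2+e^{-t/2}\Lambda$. But $\Lambda\to\infty$ as $M\to\infty$.

*Example 2.3 (GKL can lose exponentially).* Take the direct sum of $\boldsymbol E_{N+1}$, with $M=2N+2$, and the covariance of $(z,z+\epsilon_1,\dots,z+\epsilon_N)$. Here $z$ and the $\epsilon_i$ are independent standard normals, and $n=2N+2$. Scores in the second block are at most $N+1$. While $d\ge2$ indices remain in the first block, their scores are

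$$(1+M)\frac{1+(d-1)M}{1+dM}>N+1.$$

So after $n/2-1$ pivots, GKL still has loss $N\log2$. The single pivot $z$ has loss at most $2\log n$.

The argument in [10] is valid for another objective,

$$g(R)=\sum_{j\notin R}\log h_j-\log\det(\boldsymbol K^{-1})_{R^c,R^c}.$$

This is the mean-field formula for the optimal loss when the two arguments of the KL divergence are exchanged.

**PROPOSITION 2.4 (What GKL guarantees).** *The GKL pivot sets satisfy (1.1) with $g$ in place of $f$ and $\min_{|R|\le k}g(R)$ in place of $L$. If $L\le1/24$ and $e^{-t/k}g(\emptyset)\le1/12$, then*

$$f(I_t)\le4L+2e^{-t/k}g(\emptyset).$$

*Proof.* Cramer's rule gives $g(R)-g(R\cup\{j\})=\log\sigma_j(R)$. This is nonnegative and nonincreasing in $R$, so the first claim is the classical greedy bound [14].

Let $\boldsymbol\Gamma$ be the correlation matrix of the residual block in (2.2), with eigenvalues $\lambda_i$. Put $\psi(\lambda)=\lambda-1-\log\lambda$. Then

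$$f(R)=\sum_i\psi(\lambda_i),\qquad g(R)=\sum_j\log(\boldsymbol\Gamma^{-1})_{j,j}+\log\det\boldsymbol\Gamma\le\sum_i\psi(1/\lambda_i).\tag{2.3}$$

If $f(R)\le1/6$, every $\lambda_i$ exceeds $1/2$. In that range $\psi(1/\lambda)\le2\psi(\lambda)$, because the derivative of $\psi(1/\lambda)$ is $\psi'(\lambda)/\lambda$. Hence $g(R)\le2f(R)$.

Inverting the residual block exchanges $f$ and $g$, so $g(R)\le1/6$ likewise implies $f(R)\le2g(R)$. Apply these two comparisons to an optimal set and to $I_t$, respectively. ∎

## 3. Lower bounds for all efficient algorithms.

This section hides a hard sparse linear system in a small block of $\boldsymbol K$. The remaining variables share a weak signal, which can be removed only by solving that system.

We use the following theorem of Moshkovitz and Raz [13]. For every fixed $\eta>0$, there are an integer $q$ and a polynomial-time reduction with these properties. A 3SAT formula with $s$ clauses is mapped to a bipartite graph with at most $s^{1+o(1)}$ edges. Each edge $e=(u,v)$ carries a possibly partial map $\pi_e:[q]\to[q]$, and a labeling of the vertices *satisfies* $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction.

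**LEMMA 3.1 (A hard sparse system).** *Fix $C\ge1$. There are a rational $\gamma>0$ and a polynomial-time reduction from 3SAT formulas with $s$ clauses to integers $k\le m\le s^{1+o(1)}$ and vectors $\boldsymbol a_1,\dots,\boldsymbol a_m,\boldsymbol b\in\{0,\pm1\}^m$, with $\boldsymbol b\ne\boldsymbol0$, such that:*

1. *If the formula is satisfiable, then $\boldsymbol b=\sum_{i\in R}\boldsymbol a_i$ for a set $R$ of size $k$.*
2. *Otherwise, $\boldsymbol b$ has Euclidean distance at least $\gamma$ from the span of any $Ck$ or fewer of the $\boldsymbol a_i$.*

*Proof.* Take $\eta=1/(5C)$ and $\gamma=1/(5q^2)$, and let $k$ be the number of edges. Introduce an unknown $c_{e,\alpha}$ for each $\alpha$ in the domain of $\pi_e$, and set $c_{e,\alpha}=0$ for other $\alpha$. For $e=(u,v)$, define

$$p_{e,u}(\alpha)=c_{e,\alpha},\qquad p_{e,v}(\beta)=\sum_{\alpha:\ \pi_e(\alpha)=\beta}c_{e,\alpha}.$$

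Discard isolated vertices. For each vertex $w$, fix an incident edge $e_w$ and put $p_w=p_{e_w,w}$. Impose the equations

$$\sum_\alpha c_{e,\alpha}=1\quad\text{for every }e,\qquad p_{e,w}-p_w=0\quad\text{for every endpoint }w\text{ of }e.$$

Let the $\boldsymbol a_i$ be the columns of this system and $\boldsymbol b$ its right-hand side, padded with zeros to size $m=3qk$. The indicator of a satisfying labeling proves part 1.

For part 2, suppose a vector $\boldsymbol c$ with at most $Ck$ nonzeros satisfies every equation to within $\gamma$. Give each right vertex $v$ a label $\beta_v$ with $p_v(\beta_v)\ge(1-\gamma)/q\ge4q\gamma$. Give each left vertex $u$ the list $\mathcal L_u=\{\alpha:|p_u(\alpha)|>\gamma\}$.

Consider an edge $e=(u,v)$. Every $\alpha\in\mathcal L_u$ has $c_{e,\alpha}\ne0$. Also $p_{e,v}(\beta_v)\ge3q\gamma$, so some $\alpha$ with $\pi_e(\alpha)=\beta_v$ has $c_{e,\alpha}\ge3\gamma$. This $\alpha$ belongs to $\mathcal L_u$.

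At least half the edges carry at most $2C$ nonzeros of $\boldsymbol c$. A uniformly random label from $\mathcal L_u$ satisfies each such edge with probability at least $1/(2C)$. Some labeling therefore satisfies a fraction $1/(4C)>\eta$ of the edges, so the formula is satisfiable. ∎

The main lower bound follows.

**THEOREM 3.2 (Hardness of pivot selection).** *Fix $C\ge1$ and $0<\varepsilon<1/2$. Consider pairs $(\boldsymbol K,k)$ for which $\boldsymbol K$ has condition number at most $n^4$ and $f(\emptyset)\ge n^{1-\varepsilon}$. Given a function $B(n)$, consider two cases:*

- *(Y) Both $k$ and $L$ are at most $B(n)$.*
- *(N) Every generalized Vecchia approximation of width at most $Ck$ has loss at least $\max\{(1-\varepsilon)f(\emptyset),\,n^{1-\varepsilon}\}$.*

*For $B(n)=n^\varepsilon$, distinguishing (Y) from (N) is NP-hard. For $B(n)=(\log n)^{2+\varepsilon}$, no polynomial-time algorithm distinguishes them unless ETH fails.*

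*Proof.* Start from Lemma 3.1. By padding, assume that $m$ exceeds a large constant depending on $C$ and $\varepsilon$. Let $N\ge m^5$ be an integer, to be chosen at the end.

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\boldsymbol b^\perp$. From independent standard normals $z$, $\boldsymbol g\in\mathbb R^m$, $\epsilon_i$, and $\epsilon'_j$, define

$$\boldsymbol\xi=\frac{z\,\boldsymbol b}{\|\boldsymbol b\|^2}+\frac m\gamma\,\boldsymbol\Pi\boldsymbol g,\qquad x_i=\boldsymbol a_i^*\boldsymbol\xi+\frac{\epsilon_i}N\quad(i\le m),\qquad y_j=z+m\epsilon_j'\quad(j\le N).$$

Note that $\boldsymbol b^*\boldsymbol\xi=z$. Let $\boldsymbol K$ be the covariance of $(\boldsymbol x,\boldsymbol y)$. It is rational and has order $n=m+N$.

We have $\operatorname{Var}(x_i)\le m+m^3/\gamma^2+1\le N$ and $\operatorname{Var}(y_j)=m^2+1\le N$. Given any other coordinates, $x_i$ has variance at least $N^{-2}$ and $y_j$ has variance at least $m^2$. Moreover $\boldsymbol K\succeq N^{-2}\mathbf I$ and $\operatorname{tr}\boldsymbol K\le n^2$, which proves the condition number bound. Deleting the $x_i$ and using Lemma 2.1 gives

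$$f(\emptyset)\ge N\log(1+m^{-2})-\log(1+N/m^2)\ge\frac N{3m^2}.\tag{3.1}$$

*Satisfiable formulas.* Let $R$ be as in Lemma 3.1. Then $\sum_{i\in R}x_i$ estimates $z$ with error variance $k/N^2$. Bounding the determinant in (2.2) below by the product of the noise variances, we obtain

$$L\le m\log(N^3)+N\log\Big(1+\frac k{m^2N^2}\Big)\le3m\log N+1.\tag{3.2}$$

*Unsatisfiable formulas.* Put $r=Ck$. Consider an estimator $\sum c_ix_i+\sum d_jy_j$ of $z$ with at most $r$ terms, and write

$$\boldsymbol w=\sum c_i\boldsymbol a_i,\qquad\alpha=\frac{\boldsymbol b^*\boldsymbol w}{\|\boldsymbol b\|^2},\qquad\tau=\sum d_j.$$

Lemma 3.1 gives $\|\boldsymbol\Pi\boldsymbol w\|=\|\boldsymbol w-\alpha\boldsymbol b\|\ge\gamma|\alpha|$. Also $\sum d_j^2\ge\tau^2/r$. The error variance is therefore at least

$$(1-\alpha-\tau)^2+m^2\alpha^2+\frac{m^2}r\tau^2\ge\Big(1+\frac{r+1}{m^2}\Big)^{-1}\ge1-\frac{r+1}{m^2},$$

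where the first inequality is Cauchy–Schwarz.

Consequently, conditioning $y_j$ on at most $r$ other coordinates lowers its log-variance by at most $(r+1)/m^4$. Conditioning $x_i$ lowers its log-variance by at most $3\log N$. By (2.1), every approximation of width at most $r$ has loss at least

$$f(\emptyset)-3m\log N-\frac{N(r+1)}{m^4}=f(\emptyset)-O(N/m^3).$$

By (3.1), this is at least $\max\{(1-\varepsilon)f(\emptyset),\,N/(4m^2)\}$.

*Choice of $N$.* For NP-hardness, take $N=m^{\lceil3/\varepsilon\rceil}$. The reduction runs in polynomial time, (3.2) gives $k,L\le n^\varepsilon$ in the satisfiable case, and $N/(4m^2)\ge n^{1-\varepsilon}$.

For the second claim, take $N=2^{\lceil m^\beta\rceil}$ with $\beta=2/(2+\varepsilon)$. Then $m=O((\log n)^{1+\varepsilon/2})$, so (3.2) gives $k,L\le(\log n)^{2+\varepsilon}$ in the satisfiable case. Again $N/(4m^2)\ge n^{1-\varepsilon}$. Time polynomial in $n$ is $2^{O(m^\beta)}=2^{o(s)}$, because $\beta<1$ and $m\le s^{1+o(1)}$. A distinguishing algorithm would thus contradict ETH. ∎

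**COROLLARY 3.3 (Unattainable guarantees).** *Fix $C\ge1$, $a>0$, $0<c\le1$, and $0<\varepsilon<1/2$. Consider polynomial-time algorithms that return a generalized Vecchia approximation of width at most $Ck$.*

1. *Unless P = NP, none guarantees loss at most $f(\emptyset)-c\,[f(\emptyset)-L]$.*
2. *Unless P = NP, none guarantees loss at most $n^{1-\varepsilon}(L+1)$.*
3. *Unless ETH fails, none guarantees loss at most $(k+L+1)^a\exp(L^{1/2-\varepsilon})$.*

*Proof.* The loss of the output can be evaluated from (2.1). It suffices to check that, for large $n$, each guarantee in case (Y) falls below the bound in case (N). For part 1, use Theorem 3.2 with parameter $\min\{c/2,1/4\}$. For part 2, use parameter $\varepsilon/3$. For part 3, the guarantee in case (Y) is $n^{o(1)}$, since $(2+\varepsilon)(1/2-\varepsilon)<1$. ∎

Taking $c=1-e^{-1}$ in part 1 shows that no efficient rule satisfies (1.1), unless P = NP.

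## 4. Application: Matérn kernels.

The hard matrices can be embedded in the kernel family used in [10], provided the spatial dimension grows with $n$.

**COROLLARY 4.1 (Hard point sets).** *Fix a unit-variance Matérn kernel with $\nu\in\{3/2,5/2,\dots\}$. Replace (N) by the statement that every generalized Vecchia approximation of width at most $Ck$ has loss at least $n^{1-\varepsilon}$. Then both hardness conclusions of Theorem 3.2 hold for kernel matrices specified by $n$ rational points in $\mathbb R^{2n}$, without the promise on the condition number.*

*Proof.* Apply the construction of Theorem 3.2 with $2C$ and $\varepsilon/2$. It gives $\boldsymbol K_{i,j}=\boldsymbol w_i^*\boldsymbol w_j$ for explicit rational vectors $\boldsymbol w_i\in\mathbb R^{2n}$ with $\|\boldsymbol w_i\|^2\le n$. Use the $n+1$ points $\boldsymbol 0,\delta\boldsymbol w_1,\dots,\delta\boldsymbol w_n$, where $\delta=n^{-7}$, and give the origin index $0$.

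As a function of distance, the kernel is $\phi(\rho)=1-c_0\rho^2+O(\rho^3)$ with $c_0>0$. The Schur complement $\boldsymbol A$ with respect to index $0$ therefore has entries

$$\phi(\delta\|\boldsymbol w_i-\boldsymbol w_j\|)-\phi(\delta\|\boldsymbol w_i\|)\,\phi(\delta\|\boldsymbol w_j\|)=2c_0\delta^2\boldsymbol K_{i,j}+O(\delta^3n^{3/2}).$$

Since $\boldsymbol K\succeq n^{-2}\mathbf I$, the matrices $\boldsymbol A$ and $2c_0\delta^2\boldsymbol K$ agree in the semidefinite order up to a factor $1+O(n^{-2})$. Their losses (2.1) differ by $O(1/n)$ for every pattern.

In case (Y), adding index $0$ to an optimal pivot set gives $k+1$ pivots with loss $L+O(1/n)$.

In case (N), take any pattern of width at most $C(k+1)\le2Ck$. Conditioning each $j\ne0$ also on index $0$ can only lower its term in (2.1). The loss is thus at least the loss of a pattern for $\boldsymbol A$, plus $\log\operatorname{Var}(0\mid T_0)$. By block inversion,

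$$\operatorname{Var}(0\mid T_0)\ge\frac1{1+n\|\boldsymbol A^{-1}\|}\ge n^{-O(1)}.$$

So the loss is at least $n^{1-\varepsilon/2}-O(\log n)\ge(n+1)^{1-\varepsilon}$. ∎

## 5. Pivot selection by random deletion.

We now show that the exponent $1/2$ in Corollary 3.3 cannot be increased. In Example 2.3, a near dependence in the residual inflates the scores of useless indices. Deleting such an index lowers the optimal loss by the logarithm of its residual score, so only a few such deletions are possible. The algorithm guesses them at random.

### 5.1. Small scores.

The first lemma turns a bound on the scores into a bound on the loss, with no dependence on $n$.

**LEMMA 5.1 (Small scores give small loss).** *Suppose $|R|\le k$, $f(R)\le L$, and $\theta\ge1$. If $\sigma_j(I)\le\theta$ for all $j$, then*

$$f(I)\le3k^2(L+1)\,\theta.$$

*Proof.* By Lemma 2.1, we may condition on $I$ and replace $R$ by $R\setminus I$, so assume $I=\emptyset$. Rescale so that $\boldsymbol Q=\boldsymbol K^{-1}$ has unit diagonal. Then $\boldsymbol K_{j,j}\le\theta$ for all $j$.

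Put $W=R^c$, $\boldsymbol A=(\boldsymbol K/R)_{W,W}=(\boldsymbol Q_{W,W})^{-1}$, and $\boldsymbol D=\operatorname{diag}(\boldsymbol A)$. From (2.2),

$$f(\emptyset)-f(R)=\sum_{j\in R}\log\boldsymbol K_{j,j}-\log\det\boldsymbol K_{R,R}+\sum_{j\in W}\log\frac{\boldsymbol K_{j,j}}{\boldsymbol A_{j,j}}.$$

The conditional variance of an index given any other indices is at least $1$, so $\det\boldsymbol K_{R,R}\ge1$. The first two terms therefore total at most $k\log\theta$.

The last sum is at most $\operatorname{tr}\big(\boldsymbol D^{-1}(\boldsymbol K_{W,W}-\boldsymbol A)\big)$. Block inversion gives

$$\boldsymbol K_{W,W}-\boldsymbol A=\boldsymbol A\boldsymbol Q_{W,R}\boldsymbol K_{R,R}\boldsymbol Q_{R,W}\boldsymbol A.$$

Let $\lambda$ be the largest eigenvalue of $\boldsymbol D^{-1/2}\boldsymbol A\boldsymbol D^{-1/2}$. By (2.3), $L\ge\psi(\lambda)\ge\lambda/2-1$. We also have $\boldsymbol A\boldsymbol D^{-1}\boldsymbol A\preceq\lambda\boldsymbol A$ and $\boldsymbol Q_{R,W}\boldsymbol A\boldsymbol Q_{W,R}\preceq\boldsymbol Q_{R,R}$. Hence

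$$\operatorname{tr}\big(\boldsymbol D^{-1}(\boldsymbol K_{W,W}-\boldsymbol A)\big)\le\lambda\operatorname{tr}(\boldsymbol K_{R,R}\boldsymbol Q_{R,R})\le\lambda\operatorname{tr}(\boldsymbol K_{R,R})\operatorname{tr}(\boldsymbol Q_{R,R})\le2(L+1)k^2\theta.$$

Finally, $L+k\log\theta\le(L+1)k^2\theta$. ∎

### 5.2. Large scores.

Define the scale-invariant volume

$$\operatorname{vol}(S)=\det\boldsymbol K_{S,S}\prod_{j\in S}h_j.$$

The routine $\texttt{MaxVol}(\boldsymbol K,t)$ returns all indices if there are at most $t$. Otherwise, it starts from any set $S$ of size $t$ and exchanges one index at a time, as long as some exchange more than doubles the volume. If $\boldsymbol K$ has condition number $\kappa$, then $1\le\operatorname{vol}(S)\le\kappa^t$. There are thus at most $t\log_2\kappa$ exchanges, and the running time is polynomial.

The next lemma shows that if a large score survives this routine, then many of the selected indices are safe and useful to delete.

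**LEMMA 5.2 (Large scores reveal deletions).** *Let $n>t$ and $S=\texttt{MaxVol}(\boldsymbol K,t)$. Let $\ell$ maximize $\sigma_\ell(S)$, and put $J=S\cup\{\ell\}$. Suppose $|R|\le k$, $M\ge1$, and $\sigma_\ell(S)\ge32M$. Then at most $4k/3$ indices $j\in J$ have $\sigma_j(R)\le M$.*

*Proof.* Rescale so that every $h_j=1$. Put $\theta=\sigma_\ell(S)$ and $Z=\{j\in J:\sigma_j(R)\le M\}$. We may assume $|Z|>k$.

We have $\operatorname{vol}(J)=\theta\operatorname{vol}(S)$. The stopping rule gives $\operatorname{vol}(J\setminus\{j\})\le2\operatorname{vol}(S)$ for every $j\in J$. So for $j\in Z$,

$$\operatorname{Var}(j\mid Z\setminus\{j\})\ge\operatorname{Var}(j\mid J\setminus\{j\})\ge\theta/2.$$

Summing the reciprocals gives $\operatorname{tr}\big((\boldsymbol K_{Z,Z})^{-1}\big)\le2|Z|/\theta$.

Next, write $\boldsymbol K_{Z,Z}=\boldsymbol K\langle R\rangle_{Z,Z}+(\boldsymbol K/R)_{Z,Z}$. The first term has rank at most $k$, and the second has trace at most $M|Z|$. Choose $|Z|-k$ orthonormal vectors $\boldsymbol v_i$ in the null space of the first term. Two applications of Cauchy–Schwarz give

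$$|Z|-k\le\sum_i\big(\boldsymbol v_i^*\boldsymbol K_{Z,Z}\boldsymbol v_i\big)^{1/2}\big(\boldsymbol v_i^*(\boldsymbol K_{Z,Z})^{-1}\boldsymbol v_i\big)^{1/2}\le\Big(M|Z|\cdot\frac{2|Z|}\theta\Big)^{1/2}\le\frac{|Z|}4.$$

Thus $|Z|\le4k/3$. ∎

### 5.3. The algorithm.

Algorithm 5.1 takes integers $t\ge2k$ and $p\ge0$. It does not need to know $L$.

**Algorithm 5.1** Column Nyström via Random Deletion

```
I₀ ← MaxVol(K, t)
K′ ← K/I₀, restricted to the complement of I₀
repeat ⌈n·exp(3kp/t)⌉ times                      ▷ Independent trials
    V ← complement of I₀
    for i = 0, …, p do
        S ← MaxVol(K′[V,V], t)                   ▷ Scores refer to K′[V,V]
        record the candidate I₀ ∪ S
        if S = V then end this trial
        ℓ ← index in V \ S with the largest score at S
        delete from V a uniformly random element of S ∪ {ℓ}
    end for
end repeat
return the candidate I with the smallest f(I)    ▷ Evaluated on K
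```

**THEOREM 5.3 (The exponent 1/2 is attained).** *Let $t\ge2k$. Algorithm 5.1 returns at most $2t$ pivots, and always $f(I)\le n(L+4)$. With probability at least $1-e^{-n}$,*

$$f(I)\le\min_{d=0,\dots,p}\Big[96k^2(L+1)\,e^{L/(d+1)}+d\,(L+4)\Big].\tag{5.1}$$

*For $p=\lfloor(t/k)\log n\rfloor$, the algorithm runs in polynomial time, and with the same probability*

$$f(I)\le270\,k^2(L+1)^2\exp\big(\sqrt{kL/t}\big).\tag{5.2}$$

*Proof.* If $n\le t$, the loss is zero. So assume $n>t$, and let $R$ be an optimal set of at most $k$ pivots.

*The initial pivots.* Lemma 2.1 gives $\sigma_j(R)\le e^L$ for all $j$. Since $t+1>4k/3$, Lemma 5.2 with $M=e^L$ forces

$$\log\sigma_j(I_0)<L+\log32<L+4\qquad\text{for all }j\notin I_0.\tag{5.3}$$

Deleting the indices outside $I_0$ one at a time shows that $f(I_0)\le n(L+4)$. The same bound holds for every superset of $I_0$.

*One trial.* Fix the minimizing $d$ in (5.1), and put $M=e^{L/(d+1)}$. The set $R'=R\setminus I_0$ has loss at most $L$ in $\boldsymbol K'$.

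Call a round *successful* if all scores at $S$ in the current matrix are below $32M$. This includes the case $S=V$. Call a deletion *good* if the deleted index has score greater than $M$ at $R'$ in the current matrix. A good deletion does not touch $R'$, and it lowers the loss of $R'$ by more than $\log M$.

Suppose all deletions so far have been good and the current round is not successful. By Lemma 5.2, the next deletion is good with conditional probability at least

$$1-\frac{4k}{3t}\ge e^{-3k/t}.$$

The inequality holds for $0\le k/t\le1/2$ by convexity and a check at the endpoints.

After $d$ good deletions, the loss of $R'$ is at most $L-d\log M=\log M$. All scores at $R'$ are then at most $M$, so Lemma 5.2 forces the round to be successful. Thus, with probability at least $e^{-3kp/t}$, a trial reaches a successful round after at most $d$ deletions, all of them good. The probability that no trial does so is at most $e^{-n}$.

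*Restoring the deleted indices.* In such a round, Lemma 5.1 bounds the loss of $S$ in $\boldsymbol K'_{V,V}$ by $96k^2(L+1)M$. Restore the deleted indices in reverse order. By Lemma 2.1, each adds the logarithm of its score at $S$ in a principal submatrix of $\boldsymbol K'$. That score is at most $\sigma_j(I_0)$, so (5.3) bounds each addition by $L+4$. The loss of $S$ in $\boldsymbol K'$ equals $f(I_0\cup S)$, which proves (5.1).

*Polynomial time.* For the stated $p$, there are at most $n^4$ trials, each with at most $n$ rounds. All volumes, scores, and values $e^{f}$ are rational numbers of polynomial bit length, so they can be compared exactly.

If $\log n\le\sqrt{kL/t}$, then (5.2) follows from $f(I)\le n(L+4)$. Otherwise, take

$$d=\min\big\{\lfloor\sqrt{tL/k}\rfloor,\ \lfloor L\rfloor\big\}\le p.$$

Then $L/(d+1)\le1+\sqrt{kL/t}$ and $d(L+4)\le4(L+1)^2$. Since $96e+4<270$, (5.2) follows from (5.1). ∎

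## 6. Analysis and open questions.

Taking $t=2k$ in Theorem 5.3 gives $4k$ pivots with loss $O(k^2(L+1)^2)\exp(\sqrt{L/2})$. Under randomized ETH, Corollary 3.3 rules out any smaller power of $L$ in the exponential, for every constant multiple of $k$ pivots. The bound $n(L+4)$ is also optimal up to a factor $n^\varepsilon$, unless P = NP, since it is already achieved by the deterministic first step.

The two proofs explain the square root. Hiding a pivot set worth about $n$ uses near dependences that each cost about $\log n$ in the optimal loss. Polynomial time suffices to guess through about $\log n$ of them. The two effects balance at $L\approx\log^2n$.

Algorithm 5.1 is meant to locate this threshold. It reads the whole matrix, and its running time is a polynomial of high degree, so it does not replace the fast heuristics tested in [10]. We do not know whether the factor $k^2$ in (5.2) can be removed, or whether the dependence on $t/k$ is sharp when that ratio grows. The lower bounds also leave open the case of kernel matrices in fixed spatial dimension.
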